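\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\LL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\tE}{\widetilde E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{\bf\Large Optimal dividend barriers for a jump-diffusion model with random
return on investment: a power law near the critical return}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad We study optimal dividends with no, compulsory or optional
capital injections. The business and the investment return are jump diffusions with
nonzero Brownian parts that are not perfectly negatively correlated, and both may jump
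in either direction. Let $\e$ be the discount rate minus the mean return, and let $b_\e$
be the top dividend barrier. We assume a Cram\'er condition with exponent $\kappa$ on the
return, together with moment conditions, which are of order $1+\kappa$ for the losses.
We prove that $\e b_\e^{1+\kappa}$ converges as $\e\downarrow0$ and identify the limit.
If the limit is positive, then for small $\e$ there is no other dividend band outside a
fixed bounded set. Suppose that injections are compulsory, or that the business is
profitable and either has no downward jumps or has its deficit at ruin charged to the
shareholders. Then the limit is positive and a single barrier is exactly optimal for all
small $\e$, with no condition on the shape of the jump distribution. A counterexample
without injections shows that the moment order $1+\kappa$ cannot be lowered.

\medskip
\noindent{\it Key words and phrases.} Barrier strategy, capital injection, dual model,
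HJB equation, Kesten--Goldie theorem, random return on investment, two-sided jumps.

\section{\normalsize INTRODUCTION}

De Finetti \cite{DF} proposed to value a company by the expected discounted dividends it
can pay before ruin. The simplest payout rule is a barrier, but with downward jumps this
need not be the best one. Gerber \cite{Ge} showed that a band strategy is optimal in the
compound Poisson model, and Azcue and Muler \cite{AM05} gave an example with no optimal
barrier. For spectrally negative L\'evy processes, Loeffen \cite{Lo}, Kyprianou et al.\
\cite{KRS} and Loeffen and Renaud \cite{LR} obtained barrier optimality from convexity
conditions on the loss distribution. No such condition is needed for L\'evy processes
without downward jumps (Bayraktar et al.\ \cite{BKY}) or with compulsory injections
(Noba \cite{No}).

Less is known when the surplus earns a random return, as in the model of Paulsen
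\cite{Pa}. Paulsen and Gjessing \cite{PG} computed barriers in special cases, and Azcue
and Muler \cite{AM10} found band strategies under controlled investment. Yin and Yuen
\cite{YY} posed three dividend problems for the dual model with a Brownian return. Their
closed-form solutions cover only non-random returns. They state barrier optimality for
every positive mean return, but the value is infinite once the mean return exceeds the
discount rate (see Section 2). For diffusions this threshold is known from H\o jgaard and
Taksar \cite{HT}; see also Shreve et al.\ \cite{SLG}. In ruin theory, the theorem of
Kesten \cite{Ke} and Goldie \cite{Go} shows that a random return produces power-law ruin
probabilities; see Kabanov and Pergamenshchikov \cite{KP} and Antipov and Kabanov
\cite{AK}. We know of no counterpart for the optimal dividend barrier. The asymptotic
analysis of Cohen and Young \cite{CY} concerns a different limit, the diffusion
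approximation, and gives approximate optimality of a barrier.

Here we take up the three problems of \cite{YY}, allowing also losses and jumps in the
asset price. We work in the regime where retained capital is cheap, so that the mean
return is $\delta-\e$, with $\delta$ the discount rate and $\e>0$ small. Both Brownian
parts are nonzero, and Assumption 2.1 imposes a Cram\'er condition and moment conditions.
The main result, Theorem \ref{main}, states that the top barrier satisfies
\[
\e\,b_\e^{1+\kappa}\longrightarrow A/\Theta_{1+\kappa}.
\]
The numbers $\kappa$ and $\Theta_{1+\kappa}$ depend only on the return and on $\delta$.
The business and the transaction costs enter only through one tail constant $A\ge0$.
For a Brownian return with volatility $\sigma_R$, and $A>0$, the result reads
\begin{equation}\label{bm}
b_\e\sim\left(\frac{(\sigma_R^2+2\delta)^2}{2\sigma_R^2}\,\frac A\e\right)^{\sigma_R^2/(\sigma_R^2+2\delta)} .
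\end{equation}
When $A>0$ and $\e$ is small, there is no other band at large surplus. Theorem \ref{suff}
gives cases in which a single barrier is exactly optimal for small $\e$. They include the
model of \cite{YY} with correlation above $-1$. They also include every profitable
business satisfying Assumption 2.1, provided that the shareholders bear the deficit at
ruin. The proofs use neither concavity of the value function nor convexity of the loss
distribution. With limited liability and losses we give only sufficient conditions for
$A>0$, and we do not exclude bands at low surplus in general. We do not quantify how
small $\e$ must be.

Section 2 sets up the model, and Section 3 treats the HJB equation. Section 4 deals with
the critical return $\e=0$, and Section 5 proves the power law. Section 6 contains the
conditions for barrier optimality, the counterexample, and formulae for the constants.

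\section{\normalsize Problem formulation}

The surplus generating process and the return process are
\[
P_t=ct+\sigma_pW_{p,t}+\sum_{i=1}^{N_t}X_i,\qquad
R_t=rt+\sigma_RW_{R,t}+\sum_{i=1}^{N_t}(M_i-1).
\]
Here $c,r\in\R$ and $\sigma_p,\sigma_R>0$. The standard Brownian motions $W_p,W_R$ have
correlation $\rho\in(-1,1]$, the Poisson process $N$ has rate $\lambda\ge0$, and the
$(X_i,M_i)$ are i.i.d.\ copies of a pair $(X,M)\in\R\times(0,\infty)$ with
$E|X|+EM<\infty$. The Brownian pair, $N$ and the marks are independent. A jump sends the
surplus from $x$ to $Mx+X$. The model of \cite{YY} has $c<0$, $X>0$ and $M\equiv1$.

Fix $\delta>0$ and put
\[
\mu=c+\lambda EX,\qquad r_0=\delta-\lambda E(M-1),\qquad r=r_0-\e,
\]
so that $ER_1=\delta-\e$. We vary $\e$ and keep the other parameters fixed.

A strategy is a pair $(L,G)$ of nondecreasing, right-continuous, adapted processes with
$L_{0-}=G_{0-}=0$ and $E\int e^{-\delta t}dG_t<\infty$. They record dividends and
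injections. The controlled surplus and its ruin time are
\[
U_t=x+P_t+\int_0^tU_{s-}\,dR_s-L_t+G_t,\qquad \tau=\inf\{t\ge0:U_t<0\}.
\]
We require that neither $L$ nor $G$ jumps at $\tau$ when $U_\tau<0$. The performance of
the strategy is
\[
E_x\Big[\int_{[0,\tau]}e^{-\delta t}(dL_t-\beta\,dG_t)+\theta e^{-\delta\tau}U_\tau\Big],
\qquad \beta>1,\quad 0\le\theta\le1,
\]
where the last term is zero if $\tau=\infty$. A proportional cost on dividends is covered
by rescaling. The case $\theta=0$ is the classical one of limited liability. For
$\theta=1$ the shareholders bear the deficit, as in Dickson and Waters \cite{DW}. If
$X\ge0$ and $x\ge0$, then $\theta$ plays no role.

In Problem I we require $G\equiv0$, in Problem II we require $\tau=\infty$, and Problem
III has no constraint. We write $V_\e(x)$, $x\in\R$, for the value function of whichever
problem is under discussion. A statement that names no problem applies to all three.

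For $x\ge0$, the deficit at ruin is at most the loss that caused it, so
$E_x[e^{-\delta\tau}|U_\tau|]\le\lambda EX^-/\delta$. For $\e\ge0$, It\^o's formula gives
\begin{equation}\label{budget}
E_x\Big[\int_{[0,\tau]}e^{-\delta t}(dL_t-dG_t)+e^{-\delta\tau}U_\tau\Big]
\le x+E_x\int_0^\tau e^{-\delta t}(\mu-\e U_t)\,dt,
\end{equation}
with equality if $\tau$ is bounded or $U$ is bounded above.

If $\e<0$, $\mu\ge0$ and $x>0$, the value of Problem I is infinite. To see this, pay
dividends at rate $|\e|U_t$. The surplus then has the dynamics of $\e=0$, and
$E_x[e^{-\delta t}U_t;t<\tau]\ge x$ for all $t$. From now on $0\le\e\le1$, and $C$
denotes constants independent of $\e$ and $x$.

The uncontrolled surplus has generator
\[
\LL_\e f(x)=\tfrac12a(x)f''(x)+(c+rx)f'(x)+\lambda E[f(Mx+X)-f(x)],
\]
where $a(x)=\sigma_p^2+2\rho\sigma_p\sigma_Rx+\sigma_R^2x^2$ is comparable to $(1+x)^2$
on $[0,\infty)$. Let $Y$ be the stochastic exponential of $R$ for $\e=0$. Then
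$E[e^{-\delta t}Y_t^s]=e^{tk(s)}$, where
\[
k(s)=\tfrac12\sigma_R^2s(s-1)+r_0s+\lambda(EM^s-1)-\delta .
\]
The function $k$ is strictly convex, with $k(0)=-\delta$ and $k(1)=0$.

\medskip
\noindent{\bf Assumption 2.1.} {\it There are $\kappa>0$ and $\eta\in(0,1)$ such that
$k(-\kappa)=0$ and
\[
E\big[(M^{1+\eta}+M^{-\kappa-\eta})\,(1+X^++(X^-)^{1+\kappa})\big]<\infty .
\]}

If $M\equiv1$, then $\kappa=2\delta/\sigma_R^2$, and the assumption asks only for a finite
mean of the gains and a finite moment of order $1+\kappa$ of the losses. Assumption 2.1
is not used in Section 3. It is in force afterwards, except in Proposition \ref{sharp}.
With $\overline Y_t=\sup_{s\le t}Y_s$, we put
\[
\gamma=1+\kappa,\qquad m=k'(1)\in(0,\infty),\qquad
\Theta_s=E\int_0^\infty e^{-\delta t}\,Y_t\,\overline Y_t^{\,-s}\,dt\quad(s\ge1).
\]
Note that $0<\Theta_s\le1/\delta$.

\section{\normalsize The three dividend problems for a fixed return}

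\noindent{\bf 3.1 HJB equation and verification lemma}

The HJB equation is $\max\{(\LL_\e-\delta)v,\,1-v'\}=0$ on $(0,\infty)$, with the
following conditions at $0$ and for $x<0$:
\begin{equation}\label{bc}
\begin{array}{lll}
\text{I:}& v(0)=0,& v(x)=\theta x;\\
\text{II:}& v'(0)=\beta,& v(x)=v(0)+\beta x;\\
\text{III:}& \max\{-v(0),v'(0)-\beta\}=0,\quad& v(x)=\max\{\theta x,\,v(0)+\beta x\}.
\end{array}
\end{equation}
Derivatives at kinks are taken from the right. We call $v$ a {\it regular solution} if it
satisfies \eqref{bc} and has the following properties on $[0,\infty)$.
\begin{itemize}
\item $v'$ is locally Lipschitz and $v(x)-x$ is bounded.
\item $v'\ge1$, and in Problems II and III also $v'\le\beta$.
\item $(\LL_\e-\delta)v\le0$ a.e. On $\{v'>1\}$, $v$ is $C^2$ and equality holds.
\end{itemize}

The {\it injection rule} of $v$ is as follows. Never inject in Problem I, or in Problem
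III if $v(0)=0$. Otherwise inject the least amount that keeps $U\ge0$, except that in
Problem III a jump to $y<0$ with $v(0)+\beta y<\theta y$ is allowed to cause ruin.

To bound these injections, apply It\^o's formula to a $C^2$ function that has slope $-1$
on $(-\infty,0]$ and vanishes beyond a small positive level. It shows that
$E\int e^{-\delta t}dG_t$ is finite when dividends are paid at a positive barrier or at
Poisson times, and is at most $C$ when $x\ge0$ and none are paid. So each problem has a
strategy without dividends whose performance is at least $-C$. With \eqref{budget} this
gives $|V_\e(x)-x|\le C$ for $x\ge0$.

\begin{lemma}[Verification lemma]\label{ver}
A regular solution $v$ satisfies $v\ge V_\e$. Suppose that, for some $b>0$, $v'=1$ on
$[b,\infty)$ and $(\LL_\e-\delta)v=0$ a.e.\ on $(0,b)$. Then $v=V_\e$, and the barrier
strategy at $b$ with the injection rule of $v$ is optimal.
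\end{lemma}

\begin{proof}
It\^o's formula applies to functions with a locally Lipschitz derivative
\cite[Chapter IV]{Pr}. Since $a>0$, the surplus spends no time in Lebesgue null sets.
Split each jump of $v(U)$ into the part caused by $y\mapsto My+X$ and the part caused by
the controls. We have $v'\ge1$ on $[0,\infty)$, and $v$ is $\beta$-Lipschitz on $\R$ when
injections are allowed. So the controls change $v(U)$ by at most $\beta\,dG-dL$.
Localization and Fatou's lemma give
\[
v(x)\ge E_x\Big[\int_{[0,t\wedge\tau]}e^{-\delta s}(dL_s-\beta\,dG_s)
+e^{-\delta(t\wedge\tau)}v(U_{t\wedge\tau})\Big].
\]
The function $v$ is bounded below on $[0,\infty)$, and $v(U_\tau)\ge\theta U_\tau$ in
Problems I and III. Let $t\to\infty$. For the barrier strategy, $U\le b$ and every
inequality is an equality.
\end{proof}

To a function $v$ we attach
\[
H(x)=x+\frac\mu\delta-v(x),\qquad u=v'-1=-H',
\]
and
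\begin{align}
\Lambda(x)&=(\lambda+\delta)v(x)-(c+rx)-\lambda Ev(Mx+X)\notag\\
&=\e x-\delta H(x)+\lambda E[H(Mx+X)-H(x)].\label{Lam}
\end{align}
For $v=V_\e$ we write $H_\e,u_\e,\Lambda_\e$. The HJB equation becomes
\begin{equation}\label{first}
\tfrac12au'+(c+rx)u\le\Lambda\ \text{ a.e., with equality on }\{u>0\}.
\end{equation}
If $v$ is Lipschitz, then so is $\Lambda$, and a.e.
\begin{equation}\label{Lamp}
\Lambda'(x)=\e+(\lambda+\delta)u(x)-\lambda E[Mu(Mx+X)].
\end{equation}
In that case $u'$ is locally Lipschitz on $\{u>0\}$. Differentiating \eqref{first} gives,
a.e.\ on this set,
\begin{equation}\label{second}
\tfrac12au''+(c+rx+\tfrac12a')u'+\lambda E\big[M(u(Mx+X)-u(x))\big]=\e(1+u).
\end{equation}

\begin{proposition}\label{reg}
For $0\le\e\le1$, $V_\e$ is a regular solution. On $[0,\infty)$ we have
$u_\e+|u_\e'|\le C$ and $u_\e(\infty)=0$, and in Problem I also $u_\e\le u_\e(0)$.
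Moreover $V_\e\le V_0$, and $u_\e\to u_0$ locally uniformly on $[0,\infty)$ as
$\e\downarrow0$.
\end{proposition}

\begin{proof}
We first take $\e>0$ and approximate by dividends paid at Poisson times, a model studied
in \cite{ABT}. Let $\LL^c$ be the differential part of $\LL_\e$, and put
$\mathcal Mf(x)=x+\max_{0\le y\le x}(f(y)-y)$.

{\it Step 1: the penalized equation.} Fix $n$ and put $q=\delta+\lambda+n$. Let
$\mathcal X$ consist of the continuous $f$ on $[0,\infty)$ for which $f(x)-nx/(n+\e)$ is
bounded, with $f(0)=0$ in Problem I and $f(0)\ge0$ in Problem III. It is complete for the
supremum distance. Extend each $f$ to $x<0$ by \eqref{bc}, and consider
\[
(q-\LL^c)g=\lambda Ef(Mx+X)+n\mathcal Mf(x).
\]
For the unknown $g-nx/(n+\e)$ this equation has a bounded continuous right side. Its
bounded solutions differ by multiples of the positive decreasing solution $\phi$ of
$\LL^c\phi=q\phi$. Since $\phi(0)>0>\phi'(0)$, the condition at $0$ in \eqref{bc} selects
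exactly one solution $g=Tf\in\mathcal X$.

In all three problems $d=Tf_1-Tf_2$ satisfies $d(0)d'(0)\ge0$. The maximum principle
therefore gives $\|d\|_\infty\le(\lambda+n)q^{-1}\|f_1-f_2\|_\infty$. The fixed point
$v_n$ of $T$ is $C^2$ on $[0,\infty)$, satisfies \eqref{bc}, and solves
\begin{equation}\label{pen}
(\LL_\e-\delta)v_n+n\omega_n=0,\qquad \omega_n=\mathcal Mv_n-v_n\ge0 .
\end{equation}

It\^o's formula along the strategy without dividends gives $v_n\ge-C$ on $[0,\infty)$.
For an upper bound, use the injection rule of $v_n$. At the times of an independent
Poisson clock of rate $n$, pay down to the largest maximizer in $\mathcal Mv_n$. At a
fixed time $t$, pay out the whole surplus and stop paying dividends. By \eqref{pen} the
performance is at least $v_n(x)-C_ne^{-\delta t}$. Conditionally on the clock this is an
admissible strategy. Hence $v_n\le V_\e\le x+C$.

{\it Step 2: passage to the limit.} We have $\omega_n(0)=0$. On each component of
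$\{\omega_n>0\}$, $\omega_n=x-v_n+\text{const}$, so \eqref{pen} gives
$(n-\LL^c)\omega_n\le C(1+x)$ there. For large $n$ we have
$(n-\LL^c)(1+x)\ge n(1+x)/2$ and $(n-\LL^c)(1+x)^2\ge0$. Comparison with
$2C(1+x)/n+t(1+x)^2$, $t\downarrow0$, yields $n\omega_n\le2C(1+x)$.

By \eqref{pen}, $v_n'$ and $v_n''$ are now locally bounded, uniformly in $n$. A subsequence
converges locally in $C^1$ to a function $v\le V_\e$. It satisfies \eqref{bc},
$(\LL_\e-\delta)v\le0$ a.e., and $\mathcal Mv=v$. The last identity means $v'\ge1$, and so
$|v(x)-x|\le C$. If $v'(x_0)>1$, then $\omega_n=0$ near $x_0$ for large $n$ in the
subsequence. Thus $v$ is $C^2$ and $(\LL_\e-\delta)v=0$ near $x_0$.

{\it Step 3: bounds on $u$.} We have $u'=0$ a.e.\ on $\{u=0\}$, so \eqref{first} gives
$|u'|\le C(1+u)$. Also $\int_0^\infty u\le C$. It follows that $u+|u'|\le C$ and
$u(\infty)=0$.

Let $u_*=u(0)$ in Problem I and $u_*=\beta-1$ otherwise. Then $u\le u_*$ on
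$(-\infty,0]$. If $\sup u>u_*$, the supremum is attained at some $x_0>0$ with $u(x_0)>0$.
Since $\e>0$, \eqref{second} forces $u''>0$ a.e.\ near $x_0$, which is impossible at a
maximum. So $v$ is a regular solution, and $v=V_\e$ by Lemma \ref{ver}.

{\it Step 4: $\e=0$.} Any strategy for $\e>0$ can be copied at $\e=0$ by paying the extra
dividends $\e U_t\,dt$. Hence $V_\e\le V_0$. By the uniform bounds, the $V_\e$ are
precompact for local $C^1$ convergence, and each limit as $\e\downarrow0$ is a regular
solution for $\e=0$. By Lemma \ref{ver} it equals $V_0$.
\end{proof}

We shall twice use the following maximum principle. Suppose that a continuous function
$f$ of linear growth has a positive global maximum at $x_0>0$, and that $f'$ is Lipschitz
near $x_0$. Then
\begin{equation}\label{mp}
(\LL_0-\delta)f\ge0\quad\text{cannot hold a.e.\ near }x_0 .
\end{equation}
Indeed, the terms other than $\frac12af''$ have a negative sum at $x_0$, so we would get
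$f''>0$ a.e.\ near $x_0$.

\medskip
\noindent{\bf 3.2 The dividend region}

The proof of Lemma \ref{ver} shows that a dividend paid from a level where $V_\e'>1$
loses value. We therefore define the {\it dividend region} and the {\it top barrier} by
\[
\cD_\e=\{x\ge0:V_\e'(x)=1\},\qquad b_\e=\inf\{z\ge0:[z,\infty)\subset\cD_\e\}.
\]

\begin{lemma}\label{fb}
{\rm(a)} $\Lambda_\e\ge0$ on $\cD_\e$.

{\rm(b)} If $b<\infty$ is the right endpoint of a component of
$[0,\infty)\setminus\cD_\e$, then $\Lambda_\e(b)=0$ and $u_\e'(b-)=0$.

{\rm(c)} If $\inf_{[z,\infty)}\Lambda_\e>0$, then $[z,\infty)\subset\cD_\e$. Also,
$\Lambda_\e$ cannot have a negative limit at infinity.
\end{lemma}

\begin{proof}
(a) If $u(x_0)=0>\Lambda(x_0)$, then \eqref{first} gives $u'<0$ a.e.\ near $x_0$. This
contradicts $u\ge0$.

(b) We have $\Lambda(b)=\frac12a(b)u'(b-)\le0$. Now use (a).

(c) Suppose that $u>0$ on a half-line $[x_0,\infty)$ with $x_0\ge1$. Divide \eqref{first}
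by $x$ and integrate by parts. As $u$ is integrable,
\[
\frac{a(x)u(x)}{2x}=\int_{x_0}^x\frac{\Lambda(y)}y\,dy+O(1).
\]
If $\liminf_{x\to\infty}\Lambda(x)>0$, this contradicts the integrability of $u$.
Together with (b), that proves the first claim. If $\Lambda$ has a negative limit, then
$u>0$ on a half-line by (a), and the identity contradicts $u\ge0$.
\end{proof}

Since $\Lambda_\e(x)\ge\e x-C$, the top barrier is finite for every $\e>0$.

\section{\normalsize Optimal dividend problem at the critical return}

In this section $\e=0$ and $U$ is uncontrolled. Let $\tP$ be the law with density
$e^{-\delta t}Y_t$ on the paths up to time $t$. Under $\tP$ the jump rate is
$\lambda EM$, the law of $(X,M)$ is weighted by $M/EM$, and $\tE Y_t^s=e^{tk(1+s)}$. The
generator of $U$ becomes the operator on the left of \eqref{second}. If $T_i$ are the
jump times, then $U_t=Y_t(x-Z_t)$, where
\[
Z_t=-\int_0^tY_s^{-1}(c\,ds+\sigma_p\,d\widetilde W_s)-\sum_{T_i\le t}X_i/Y_{T_i}
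\]
and $\widetilde W$ is a $\tP$-Brownian motion.

We use the following part of \cite[Theorem 4.1]{Go}. Let $(\zeta_j,Q_j)$ be i.i.d., with
$\zeta_1>0$, $Q_1\ge0$ and $\log\zeta_1$ nonarithmetic. Suppose that $E\zeta_1^\gamma=1$,
$E[\zeta_1^\gamma\log^+\zeta_1]<\infty$ and $EQ_1^\gamma<\infty$. Then
$\sum_{j\ge1}\zeta_1\cdots\zeta_{j-1}Q_j$ exceeds $x$ with probability $O(x^{-\gamma})$.

\begin{lemma}\label{up}
We have $u_0(x)\le C(1+x)^{-\gamma}$ for $x\ge0$. Also $\tE\sup_t|Z_t|<\infty$, and $Z_t$
converges $\tP$-a.s.
\end{lemma}

\begin{proof}
Use \eqref{second} and stop $U$ when it leaves $\{u_0>0\}\cap(0,n)$. Since $u_0$ is
bounded and $u_0(\infty)=0$, letting $n\to\infty$ gives
$u_0(x)\le C\,\tP(\sup_tZ_t\ge x)$.

Cutting time into unit intervals bounds $\sup_tZ_t$ by the series above, with
$\zeta_1=1/Y_1$ and $Q_1=\sup_{t\le1}Z_t$. Here $\tE\zeta_1^\gamma=e^{k(-\kappa)}=1$,
$\tE\zeta_1^{\gamma+\eta}<\infty$, and $\log\zeta_1$ has a density. Let $Y^c$ be the
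geometric Brownian factor of $Y$. Both $\sup_{t\le1}Y_t^{-1}$ and
$\sum_{T_i\le1}X_i^-/Y_{T_i}$ are at most
\[
\sup_{t\le1}(Y^c_t)^{-1}\prod_{i\le N_1}\Big(1+\frac{1+X_i^-}{M_i}\Big).
\]
This has a finite $\tP$-moment of order $\gamma$, because
$E[M+M^{-\kappa}(1+X^-)^\gamma]<\infty$. The Burkholder--Davis--Gundy inequality now gives
$\tE Q_1^\gamma<\infty$, and the first claim follows.

The same bound with $|X_i|$ and first moments gives $\tE\sup_{t\le1}|Z_t|<\infty$. Since
$\tE Y_j^{-1}=e^{-\delta j}$, the oscillations of $Z$ on the intervals $[j,j+1]$ have
summable means. This proves the other claims.
\end{proof}

Large losses are controlled through the events $\Omega_x=\{X^->Mx/2\}$. Outside
$\Omega_x$ we have $Mx+X\ge Mx/2$. On $\Omega_x$ we have $x<2X^-/M$, so Assumption 2.1 and
dominated convergence give
\begin{equation}\label{big}
x^\kappa E[1+X^-;\Omega_x]\to0,\qquad x^\gamma E[M;\Omega_x]\to0\qquad(x\to\infty).
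\end{equation}
At large surplus, $\LL_0-\delta$ is close to the scale-invariant operator
\[
\cS f(x)=\tfrac12\sigma_R^2x^2f''(x)+r_0xf'(x)+\lambda E[f(Mx)-f(x)]-\delta f(x),
\]
which satisfies $\cS x^s=k(s)x^s$. The next proof adapts the idea of Goldie's implicit
renewal theorem to a variational inequality.

\begin{proposition}\label{tail}
The limit
\[
A=\lim_{x\to\infty}x^\gamma\,(V_0'(x)-1)\in[0,\infty)
\]
exists. Either $H_0(\infty)<0$, and then $b_0<\infty$ and $A=0$; or $H_0(\infty)=0$, and
then $x^\kappa H_0(x)\to A/\kappa$.
\end{proposition}

\begin{proof}
On $[0,\infty)$, $H_0$ is bounded and nonincreasing. By \eqref{Lam},
$\Lambda_0(x)\to-\delta H_0(\infty)$. Lemma \ref{fb}(c) excludes $H_0(\infty)>0$ and
settles the case $H_0(\infty)<0$.

Let $H_0(\infty)=0$. Lemma \ref{up} gives $0\le H_0(x)\le C(1+x)^{-\kappa}$ for $x\ge0$.
By \eqref{big} and \eqref{first},
\[
|\Lambda_0(x)|\le Cx^{-\kappa},\qquad |u_0'(x)|\le Cx^{-\kappa-2}\qquad(x\ge1).
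\]
We claim that $w=\cS H_0-(\LL_0-\delta)H_0$ satisfies
$\int_1^\infty x^{\kappa-1}|w|\,dx<\infty$. Its differential terms are $O(x^{-\gamma})$.
For the jump term put $y=Mx$. The difference $|H_0(y+X)-H_0(y)|$ is at most
$C|X|(1+y)^{-\gamma}$ if $y>2X^-$, and at most $CX^-$ otherwise. Hence
\[
\int_0^\infty x^{\kappa-1}|H_0(Mx+X)-H_0(Mx)|\,dx\le CM^{-\kappa}\big(|X|+(X^-)^\gamma\big).
\]
The right side has finite mean, which proves the claim.

The function $f(z)=e^{\kappa z}H_0(e^z)$ and its first two derivatives are bounded on
$\R$. Put $c_1=r_0-(\kappa+\frac12)\sigma_R^2$ and
\[
F_f(z)=\tfrac12\sigma_R^2f'(z)+c_1f(z)+\lambda E\Big[M^{-\kappa}\int_z^{z+\log M}f(s)\,ds\Big].
\]
Since $k(-\kappa)=0$, a direct computation gives $F_f'(z)=e^{\kappa z}(\cS H_0)(e^z)$.
The HJB equation says that $(\LL_0-\delta)H_0\ge0$. So on $(0,\infty)$, $F_f'$ is the sum
of a nonnegative function and an integrable one. As $F_f$ is bounded, it has a finite
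limit $F_\infty$.

Let $\bar f$ be a local $C^1$ limit of translates $f(\cdot+z_n)$ with $z_n\to\infty$. Then
$F_{\bar f}\equiv F_\infty$. Thus $\bar f$ is $C^2$ and
\[
\tfrac12\sigma_R^2\bar f''+c_1\bar f'+\lambda E\big[M^{-\kappa}(\bar f(\cdot+\log M)-\bar f)\big]=0.
\]
So $\bar f$ is a bounded continuous harmonic function of a L\'evy process whose
increments have full support. By the Choquet--Deny theorem \cite{CD}, it is constant.
The constant is $F_\infty/k'(-\kappa)$, because
$c_1+\lambda E[M^{-\kappa}\log M]=k'(-\kappa)<0$. It does not depend on $(z_n)$, so $f$
converges and $f'\to0$. Finally, $x^\gamma u_0(x)=(\kappa f-f')(\log x)$.
\end{proof}

The value $A=0$ does occur. For example, $V_0(x)=x$ on $[0,\infty)$ in Problem I when
$X\ge0$ and $\mu\le0$, by \eqref{budget}.

\section{\normalsize Optimal dividend problem near the critical return}

Throughout this section,
\[
B=\e^{-1/\gamma},\qquad \Delta=V_0-V_\e=H_\e-H_0\ge0.
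\]
Note that $\e B=B^{-\kappa}$.

\medskip
\noindent{\bf 5.1 Uniform estimates}

\begin{lemma}\label{delta}
For all $x\in\R$, $\Delta(x)\le CB^{-\kappa}\min\{1,((1+x^+)/B)^{1/2}\}$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=(1+x^+)^{1/2}$. It is concave on $[0,\infty)$, and
$(Mx+X)^+\le Mx+X^+$. So for $x>0$,
\[
(\LL_0-\delta)\varphi\le(c+\lambda EX^++\delta x)\varphi'-\delta\varphi\le C-\tfrac\delta2\varphi .
\]
If $u_0(0)>0$, choose $x_1\in(0,1]$ with $u_0>0$ on $[0,x_1]$. Choose also a nonnegative
$\chi\in C^2[0,\infty)$ that vanishes on $[x_1,\infty)$ and has $\chi'(0)=-1$, and set
$\chi=\chi(0)$ on $(-\infty,0)$. If $u_0(0)=0$, take $x_1=0$ and $\chi=0$.

Put $\Phi=n_1\e B^{1/2}(\varphi+\chi+n_2)$. By Lemma \ref{up}, we can choose $n_2$ and
then $n_1$, independently of $\e$, so that
\[
(\LL_0-\delta)\Phi\le-\e xV_\e'\ \text{ on }(0,B],\qquad
\Phi'\ge\tfrac13n_1x^{-\gamma}>u_0\ \text{ on }[B,\infty).
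\]
Suppose that $\Delta-\Phi$ is positive somewhere. On $(-\infty,0]$ it is at most its
value at $0$, by \eqref{bc}. On $[B,\infty)$ its derivative is negative, because
$\Delta'=u_0-u_\e\le u_0$. So it has a positive global maximum at some $x_0\in[0,B)$.

If $x_0=0$, then $\Delta(0)>0$, and \eqref{bc} forces $V_0'(0)=\beta\ge V_\e'(0)$. This
gives $\Delta'(0)\ge0>\Phi'(0)$, which is impossible.

If $x_0>0$, then $u_0(x_0)>0$. This is clear for $x_0\le x_1$, and otherwise
$u_0(x_0)\ge\Delta'(x_0)=\Phi'(x_0)>0$. Hence, a.e.\ near $x_0$,
\[
(\LL_0-\delta)\Delta=-(\LL_\e-\delta)V_\e-\e xV_\e'\ge(\LL_0-\delta)\Phi .
\]
This contradicts \eqref{mp}. Therefore $\Delta\le\Phi$. For $x\ge B$ we also have
$\Delta(x)\le\Delta(B)+\int_B^\infty u_0\le CB^{-\kappa}$.
\end{proof}

\begin{lemma}\label{scale}
Let $H_0(\infty)=0$. There is a constant $C_1$ such that $\Lambda_\e(x)\ge\e x/2$ for
$x\ge C_1B$, so that $b_\e\le C_1B$. Moreover,
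\begin{equation}\label{uu}
u_\e(x)\le Cx^{-\gamma},\qquad|u_\e'(x)|\le Cx^{-\gamma-1}\qquad(x>0).
\end{equation}
If $A>0$, there are $K,y_1>0$, independent of $\e$, such that $u_\e>0$ on $[K,y_1B]$.
\end{lemma}

\begin{proof}
By Lemmas \ref{up} and \ref{delta}, $|H_\e(y)|\le C(y^{-\kappa}+B^{-\kappa})$ for $y>0$.
Also $|H_\e(y)|\le C(1+y^-)$ on $\R$. So \eqref{Lam} and \eqref{big} give
\[
|\Lambda_\e(x)-\e x|\le C(x^{-\kappa}+B^{-\kappa}),\qquad x\ge1.
\]
The first claim follows from this and Lemma \ref{fb}(c).

It is enough to prove \eqref{uu} for $1\le x\le C_1B$. By \eqref{first},
$|u_\e'|\le C(u_\e/x+x^{-\gamma-1})$ on $[x,2x]$. Also
$\int_x^{2x}u_\e=H_\e(x)-H_\e(2x)\le Cx^{-\kappa}$, so $u_\e\le Cx^{-\gamma}$ at some
point of $[x,2x]$. Gronwall's inequality gives \eqref{uu}.

Let $A>0$, and choose $K\ge1$ with $x^\gamma u_0(x)\ge A/2$ for $x\ge K$. If $u_\e(x)=0$
for some $x\ge K$, then for $0<t\le1$,
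\[
CB^{-\kappa}\ge\int_x^{(1+t)x}(u_0-u_\e)\ge(2^{-\gamma-1}At-Ct^2)\,x^{-\kappa}.
\]
Fixing a small $t$, we get $x>y_1B$ for a constant $y_1>0$.
\end{proof}

\noindent{\bf 5.2 Construction of a candidate solution}

On the scale $B$ the business disappears from the equation. We shall see that
$B^\kappa\Delta(By)$ tends to a solution of the following {\it limit problem}. Find a
bounded $\Psi$ on $(0,\infty)$, with $\Psi'$ locally Lipschitz and $\Psi(0+)=0$, such that
\begin{equation}\label{lim}
\Psi'\le Ay^{-\gamma},\qquad \cS\Psi+y\ge0\ \text{a.e.},\qquad
\cS\Psi+y=0\ \text{ on }\{\Psi'<Ay^{-\gamma}\}.
\end{equation}
We express the solution through a running maximum, a device from optimal stopping
\cite{Mo,BK}. Put
\[
y_*=(A/\Theta_\gamma)^{1/\gamma},\qquad
\nu(y)=\tE\int_0^\infty\min\Big\{1,\Big(\frac{y_*}{y\overline Y_t}\Big)^\gamma\Big\}dt,\qquad
\bar u(y)=Ay^{-\gamma}-\nu(y).
\]

\begin{lemma}\label{cand}
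The limit problem has the unique solution $\Psi(y)=\int_0^y\nu$, and
$\Psi(\infty)=\gamma\Theta_1y_*/\kappa$. We have $\bar u>0$ below $y_*$ and $\bar u=0$
from $y_*$ on. If $A>0$, there is $c_2>0$ such that
\begin{equation}\label{nondeg}
1-\lambda E[M\bar u(My)]\ge c_2,\qquad y\ge y_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi_1,\Psi_2$ be solutions and let $t>0$. If $f=\Psi_1-\Psi_2-ty$ is positive
somewhere, it has a positive maximum at some $y_0>0$. There
$\Psi_2'=\Psi_1'-t<Ay_0^{-\gamma}$. Since $\cS y=0$, we get $\cS f\ge0$ a.e.\ near $y_0$.
This is impossible, as in \eqref{mp}. Uniqueness follows.

If $A=0$, then $\Psi=0$ is a solution. Let $A>0$. Since
$\Theta_\gamma=\tE\int_0^\infty\overline Y_t^{\,-\gamma}dt$,
\[
\bar u(y)=\tE\int_0^\infty\Big(\Big(\frac{y_*}{y\overline Y_t}\Big)^\gamma-1\Big)^+dt .
\]
So $\bar u$ is continuous, nonincreasing and zero on $[y_*,\infty)$. Let
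$S_h=\inf\{t:\log Y_t>h\}$. For $z=\log(y_*/y)>0$, Fubini's theorem gives
\begin{equation}\label{ladder}
\bar u(y)=\int_0^z\gamma e^{\gamma(z-h)}\,\tE S_h\,dh .
\end{equation}
We have $\tE S_h\le e^h\Theta_1$, and so $\tE S_h\le C(1+h)$ by subadditivity. Because
$\sigma_R>0$, $\tE S_h\to0$ as $h\downarrow0$. Wald's identity gives $\tE S_h\ge h/m$.
Thus $\bar u(y)\ge\gamma z^2/(2m)$.

For $y<y_*$, the strong Markov property gives $\nu(y)=\tE[S_z+\nu(yY_{S_z})]$. In
particular $\nu(y)\le C(1+z)$. On each compact interval in $(0,y_*)$, $\nu$ therefore
solves a Dirichlet problem for geometric Brownian motion killed at the first jump, with
the continuous source $1+\lambda E[M\nu(My)]$. So $\nu$ is $C^2$ there and
$\widetilde\cS\nu=-1$, where
\[
\widetilde\cS f=\tfrac12\sigma_R^2y^2f''+(r_0+\sigma_R^2)yf'+\lambda E[M(f(My)-f(y))].
\]
As $\widetilde\cS y^{-\gamma}=0$, we have $\widetilde\cS\bar u=1$ on $(0,y_*)$. By
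\eqref{ladder}, $\bar u'(y_*-)=0$. Letting $y\uparrow y_*$, we obtain
\[
1-\lambda E[M\bar u(My_*)]=\tfrac12\sigma_R^2y_*^2\,\bar u''(y_*-).
\]
The right side is positive by the quadratic lower bound on $\bar u$. Since $\bar u$ is
nonincreasing, \eqref{nondeg} follows.

The function $\Psi$ is $C^2$, and Fubini's theorem gives
$\Psi(\infty)=\gamma\Theta_1y_*/\kappa$. The derivative
$(\cS\Psi+y)'=1-\widetilde\cS\bar u$ vanishes on $(0,y_*)$ and is at least $c_2$ on
$(y_*,\infty)$. It remains to show that the constant value of $\cS\Psi+y$ on $(0,y_*)$ is
zero. Letting $y\downarrow0$ shows that it equals $\lim\frac12\sigma_R^2y^2\nu'(y)$. A
nonzero limit would contradict $\nu(y)=O(\log(1/y))$.
\end{proof}

\noindent{\bf 5.3 Verification of optimality}

\begin{theorem}\label{main}
Under Assumption 2.1, the following hold in each of the three problems.

{\rm(i)} $\displaystyle\lim_{\e\downarrow0}\e\,b_\e^{\gamma}=A/\Theta_\gamma$.

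{\rm(ii)} If $A>0$, there is a constant $K$ such that
$\cD_\e\cap[K,\infty)=[b_\e,\infty)$ for all small $\e>0$. Moreover,
\[
\sup_{x\ge0}\,(V_0(x)-V_\e(x))\sim\frac\gamma\kappa\,\Theta_1\,\e b_\e .
\]

{\rm(iii)} If $A>0$ and $V_0'>1$ on $[0,\infty)$, then $\cD_\e=[b_\e,\infty)$ for all
small $\e>0$. For these $\e$, the barrier strategy at $b_\e$ with the injection rule of
$V_\e$ is optimal for every initial surplus.
\end{theorem}

\begin{proof}
If $H_0(\infty)<0$, then $A=0$ and $\Lambda_0(\infty)>0$. Lemma \ref{delta} gives
$\Lambda_\e\ge\Lambda_0-CB^{-\kappa}$. So $b_\e$ stays bounded as $\e\downarrow0$, by
Lemma \ref{fb}(c), and (i) holds. From now on let $H_0(\infty)=0$.

{\it Step 1: convergence on the scale $B$.} Put
\[
H^\e(y)=B^\kappa H_\e(By),\qquad u^\e(y)=B^\gamma u_\e(By),\qquad
\Lambda^\e(y)=B^\kappa\Lambda_\e(By).
\]
By Lemmas \ref{delta} and \ref{scale}, every sequence $\e\downarrow0$ has a subsequence
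along which $H^\e$ converges locally in $C^1$ on $(0,\infty)$. The limit $\bar H$ has a
locally Lipschitz derivative. By Proposition \ref{tail} and Lemma \ref{delta},
\[
0\le\bar H(y)-(A/\kappa)y^{-\kappa}\le C\min\{1,\sqrt y\}.
\]
Let $y$ range over a compact subset of $(0,\infty)$. Outside $\Omega_{By}$,
\[
B^\kappa|H_\e(MBy+X)|+MB^\gamma|u_\e(MBy+X)|\le C(1+M^{-\kappa}).
\]
By \eqref{big}, the expectation of the left side over $\Omega_{By}$ tends to zero
uniformly. Dominated convergence in \eqref{Lam} and \eqref{Lamp} now shows that
$\Lambda^\e$ and its a.e.\ derivative converge locally uniformly to
\[
\bar\Lambda(y)=y-\delta\bar H(y)+\lambda E[\bar H(My)-\bar H(y)]
\]
and to its derivative, which is continuous.

The rescaled form of \eqref{first} passes to the weak limit. It gives
$\cS\bar H+y\ge0$ a.e., with equality on $\{\bar H'<0\}$. Since $\cS y^{-\kappa}=0$, the
function $\bar H-(A/\kappa)y^{-\kappa}$ solves \eqref{lim}. By Lemma \ref{cand} it equals
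$\Psi$. So the convergence holds without passing to a subsequence, and $u^\e\to\bar u$.

{\it Step 2: upper bound.} If $A=0$, then $\bar\Lambda(y)=y$. If $A>0$, then
$\bar\Lambda(y_*)=0$, and $\bar\Lambda'\ge c_2$ on $[y_*,\infty)$ by \eqref{nondeg}. We
may take $C_1>y_*$. For any $y\in(y_*,C_1)$ and small $\e$, $\Lambda^\e$ is positive on
$[y,C_1]$. Lemmas \ref{scale} and \ref{fb}(c) give $b_\e\le yB$. Hence
$\limsup b_\e/B\le y_*$, which proves (i) when $A=0$.

{\it Step 3: exclusion of other bands.} Let $A>0$. Take any $y_2<y_*$ so close to $y_*$
that $\bar\Lambda'>0$ on $[y_2,C_1]$. For small $\e$, Step 1 and Lemma \ref{scale} show
that $u_\e>0$ on $[K,y_2B]$ and that $\Lambda_\e$ is strictly increasing on
$[y_2B,C_1B]$.

Let $b\le C_1B$ be the right endpoint of the component of $\{u_\e>0\}$ that contains
$[K,y_2B]$. Then $\Lambda_\e(b)=0$ by Lemma \ref{fb}(b). Thus $\Lambda_\e>0$ on
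$(b,\infty)$, and Lemma \ref{fb}(c) gives $[b,\infty)\subset\cD_\e$. Therefore
$b_\e=b\ge y_2B$ and $\cD_\e\cap[K,\infty)=[b_\e,\infty)$. Letting $y_2\uparrow y_*$
completes the proof of (i).

{\it Step 4: conclusion.} We have $B^\kappa\Delta(By)\to\Psi(y)$ locally uniformly. The
convergence is uniform on $(0,\infty)$, by Lemma \ref{delta} near $0$ and by
$|\Delta'(x)|\le Cx^{-\gamma}$ near infinity. As $\Psi$ increases,
$\sup\Delta\sim\Psi(\infty)\,\e B$. This completes (ii).

Under the hypothesis of (iii), Proposition \ref{reg} gives $u_\e>0$ on $[0,K]$ for small
$\e$. So $\cD_\e=[b_\e,\infty)$, and Lemma \ref{ver} applies.
\end{proof}

In the classical problem, under the hypotheses of (iii), the leading term of the relative
loss at a fixed surplus does not depend on the business at all.

\begin{theorem}\label{fixed}
Consider Problem I with $\theta=0$. Suppose that Assumption 2.1 holds, $A>0$, and
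$V_0'>1$ on $[0,\infty)$. Then for every $x>0$,
\[
1-\frac{V_\e(x)}{V_0(x)}\sim\frac{\e\log(1/\e)}{\gamma m}\qquad(\e\downarrow0).
\]
\end{theorem}

\begin{proof}
Let $U$ be the uncontrolled surplus for $\e=0$, and let $T$ be its exit time from
$(0,b_\e)$. The process $e^{-\delta t}V_0(U_t)1_{\{t<\tau\}}$ is a martingale, and
$y\le V_0(y)\le y+C$ for $y\ge0$. Hence $E[e^{-\delta T};U_T\ge b_\e]\le V_0(x)/b_\e$. By
Lemma \ref{up}, also
\[
V_0(x)=\lim_{t\to\infty}E[e^{-\delta t}U_t;t<\tau]=\tE[x-Z_\infty;\tau=\infty].
\]
For small $\e$, $(\LL_0-\delta)\Delta(y)=-\e y(1+u_\e(y))$ on $(0,b_\e)$. Moreover
$yu_\e(y)\le C$, $\Delta\le C\e b_\e$, and $\Delta=0$ on $(-\infty,0]$. With
$\ell=\log b_\e$, Dynkin's formula gives
\[
\Delta(x)=\e E\int_0^Te^{-\delta t}U_t\,dt+O(\e)
=\e\ell\int_0^\infty\tE[x-Z_{s\ell};\,s\ell<T]\,ds+O(\e).
\]
Under $\tP$, $t^{-1}\log Y_t\to m$ a.s. For $0<s<1/m$, the indicator of $\{s\ell<T\}$
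therefore tends to that of $\{\tau=\infty\}$, and the integrand tends to $V_0(x)$. On
$\{s\ell<T\}$ we have $0\le x-Z_{s\ell}\le b_\e/Y_{s\ell}$, so the integrand tends to $0$
for $s>1/m$. It is bounded both by $x+\tE\sup_t|Z_t|$ and by $e^{\ell(1-\delta s)}$.
Dominated convergence gives $\Delta(x)\sim\e\ell V_0(x)/m$. Finally,
$\ell\sim\gamma^{-1}\log(1/\e)$.
\end{proof}

\section{\normalsize Barrier strategies for general jump distributions}

\noindent{\bf 6.1 Sufficient conditions}

Write $\tau_K=\inf\{t:U_t\le K\}$.

\begin{lemma}\label{low}
For the uncontrolled surplus with $\e=0$, and all large $K$, we have
$E_xe^{-\delta\tau_K}\ge\frac12x^{-\kappa}$ for $x\ge K$.
\end{lemma}

\begin{proof}
Let $f(x)=(x\vee1)^{-\kappa}+(x\vee1)^{-\kappa-\eta}$ and $h=1+X^+$. For $s>0$,
\[
((Mx+X)\vee1)^{-s}\ge(Mx+h)^{-s}\ge(Mx)^{-s}\big(1-\min\{1,sh/(Mx)\}\big).
\]
For both $s=\kappa$ and $s=\kappa+\eta$, the error term has mean $o(x^{-\kappa-\eta})$ by
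dominated convergence. For $s=\kappa$ this uses $\min\{1,t\}\le t^\eta$. Hence
\[
(\LL_0-\delta)f(x)\ge x^{-\kappa-\eta}\big(k(-\kappa-\eta)+o(1)\big),
\]
which is positive for large $x$. Since $f\le2$, Dynkin's formula gives
$f(x)\le2E_xe^{-\delta\tau_K}$.
\end{proof}

\begin{theorem}\label{suff}
Let Assumption 2.1 hold. In each of the following cases $A>0$ and $V_0'>1$ on
$[0,\infty)$. Thus a barrier strategy is optimal for all small $\e>0$, and its level
satisfies $b_\e\sim(A/(\Theta_\gamma\e))^{1/\gamma}$.

{\rm(a)} Problem II.

{\rm(b)} Problem I or III, with $\mu>0$, and either $\theta=1$ or $X\ge0$.

{\rm(c)} Problem I, with $\mu>0$, $M\equiv1$ and $X$ bounded below, provided that
$\delta$ and $\sigma_R$ are smaller than a positive constant that depends only on $\rho$
and the law of $P$.

\noindent In Problem I, the weaker conclusion $A>0$ also holds if there is
$e_*\in[0,\mu/\delta)$ such that $E(Mx+X)^-\le e_*\,\PP(Mx+X<0)$ for all $x\ge0$.
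\end{theorem}

\begin{proof}
We first show that $u_0(0)>0$. This is clear if $V_0'(0)=\beta$. Otherwise, in case (b),
$V_0(0)=0$ and $V_0(X)\ge X$ a.s. So $\Lambda_0(0)\le-\mu<0$, and Lemma \ref{fb}(a)
applies.

In case (c), consider the strategy that pays everything at a late fixed time. Proposition
\ref{reg} and \eqref{budget} give
\[
1+u_0(0)\ge V_0(1)\ge1+\mu E_1\int_0^\tau e^{-\delta t}dt,
\]
where $\tau$ is the uncontrolled ruin time. As $(\delta,\sigma_R)\to0$, $U$ tends to
$1+P$ locally uniformly in probability. Since $\mu>0$, the latter stays positive with
positive probability. Hence $u_0(0)\to\infty$.

Next let $[0,b)$ be the first component of $\{u_0>0\}$, and suppose that $b<\infty$. By
Lemma \ref{fb}(b), $u_0(b)=u_0'(b-)=0$. Let $z<b$ and $\iota\in\{0,1\}$, and suppose that
$u_0(Mx+X)\ge-\iota$ a.s.\ for $z<x<b$. Then \eqref{second} gives
\[
\tfrac12au_0''+(c+r_0x+\tfrac12a')u_0'\le\lambda(EM)(u_0+\iota).
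\]
Multiply by an integrating factor and integrate twice from $b$. The result is
\begin{equation}\label{gron}
u_0(x)\le C\int_x^b(u_0+\iota),\qquad z\le x\le b .
\end{equation}
In cases (a) and (b) we may take $z=\iota=0$. Gronwall's inequality then gives $u_0=0$ on
$[0,b]$, a contradiction.

In case (c), let $X\ge-z_0$. If $b>z_0$, the choice $z=z_0$, $\iota=0$ gives the same
contradiction. If $b\le z_0$, take $z=0$ and $\iota=1$. For small $\delta$ and $\sigma_R$,
the constant in \eqref{gron} depends only on the law of $P$. This bounds $u_0(0)$, which
is impossible when $\delta$ and $\sigma_R$ are small enough.

So $u_0>0$ on $[0,\infty)$ in all three cases. By Proposition \ref{tail},
$H_0(\infty)=0$, and hence $H_0>0$ on $[0,\infty)$. For large $K$, either $H_0$ is
nonincreasing on $\R$ or $U_{\tau_K}\ge0$. Since $(\LL_0-\delta)H_0=0$ on $(0,\infty)$,
\[
H_0(x)=E_x[e^{-\delta\tau_K}H_0(U_{\tau_K})]\ge\tfrac12H_0(K)\,x^{-\kappa},\qquad x\ge K,
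\]
by Lemma \ref{low}. Thus $A>0$.

For the last assertion, take any strategy in Problem I. The compensation formula gives
$E_x[e^{-\delta\tau}|U_\tau|]\le e_*E_xe^{-\delta\tau}$. Also $\tau\le\tau^0$, the
uncontrolled ruin time. So \eqref{budget} yields
\[
H_0(x)\ge\Big(\frac\mu\delta-e_*\Big)E_xe^{-\delta\tau^0}
\ge\Big(\frac\mu\delta-e_*\Big)E_xe^{-\delta\tau_K}\,E_Ke^{-\delta\tau^0}.
\]
Lemma \ref{low} and Proposition \ref{tail} give $A>0$.
\end{proof}

\noindent{\bf 6.2 Sharpness of the moment order}

\begin{proposition}\label{sharp}
Consider Problem I with $M\equiv1$ and $\theta=1$, and let
$0<s<\gamma=1+2\delta/\sigma_R^2$. There is a business with $\mu>0$, $X<0$ and
$E|X|^s<\infty$ such that, along a sequence $\e\downarrow0$, no barrier strategy is
optimal for every initial surplus.
\end{proposition}

\begin{proof}
Choose $s_1$ and $\kappa_1$ with $\max\{s,\kappa,1\}<s_1<1+\kappa_1<\gamma$. Let
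$\lambda>0$, let $X=-2^j$ with probability $p_j$ proportional to $2^{-js_1}$ for
$j\ge1$, and choose $c$ so that $\mu>0$. Section 3 and the proof that $u_0>0$ in Theorem
\ref{suff}(b) use only first moments. So $u_0>0$ on $[0,\infty)$. Also $u_\e\ge0$ on $\R$.

Suppose that the set $I_\e$ of optimal barrier levels is nonempty for all
$0<\e<\e_0$, with $\e_0$ small. Since $u_\e\to u_0$, we have $\inf I_\e\to\infty$ as
$\e\downarrow0$. By the Markov property and Lemma \ref{ver}, a level $b>0$ lies in $I_\e$
exactly when $u_\e=0$ on $[b,\infty)$ and $(\LL_\e-\delta)V_\e=0$ a.e.\ on $(0,b)$. So
$I_\e$ is an interval. For $b\in I_\e$ we have $\Lambda_\e(b)=0$, as in Lemma
\ref{fb}(b). As $H_\e$ is nonincreasing and $X<0$, \eqref{Lam} gives
\[
\e b\le\delta H_\e(b)=\delta\inf H_\e .
\]

To bound the right side, start from a large level $z$ and use the barrier $z$. By
\eqref{budget}, $\delta H_\e(z)\le\e z+\mu Ee^{-\delta\tau}$, and the discounted dividends
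have mean at most $z+C$. The function $f(x)=(x\vee1)^{-\kappa_1}$ satisfies
\[
(\LL_\e-\delta)f(x)=x^{-\kappa_1}\big(k(-\kappa_1)+\e\kappa_1+o(1)\big).
\]
This is negative for small $\e$ and $x\ge K$, with $K$ a large constant. It\^o's formula
up to $\tau_K$ gives
\[
K^{-\kappa_1}Ee^{-\delta\tau}\le f(z)+|f'(z)|(z+C)\le Cz^{-\kappa_1}.
\]
Taking $z=\e^{-1/(1+\kappa_1)}$, we find that $\e b^{1+\kappa_1}\le C$ for all
$b\in I_\e$.

The map $\e\mapsto I_\e$ is thus locally bounded. Its graph is closed, by the uniform
bounds of Proposition \ref{reg} and by Lemma \ref{ver}. Its values are intervals, so their
union is connected, and this union contains all large numbers. For large $j$ there is
therefore $\e_j$ with $2^j\in I_{\e_j}$, and $\e_j\le C2^{-j(1+\kappa_1)}=o(p_j)$. By
\eqref{Lamp}, for large $j$ and a.e.\ $x\in(2^j,2^j+1)$,
\[
\Lambda_{\e_j}'(x)\le\e_j-\lambda p_j\min_{[0,1]}u_{\e_j}<0 .
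\]
So $\Lambda_{\e_j}<0$ on this interval, which contradicts Lemma \ref{fb}(a).
\end{proof}

\noindent{\bf 6.3 Two explicit computations}

\medskip
\noindent{\bf Example 6.1.} Let $M\le1$, so that the asset price has no upward jumps.
Wald's identity gives $\tE S_h=h/m$, and hence
\[
\Theta_s=\int_0^\infty se^{-sh}\,\tE S_h\,dh=\frac1{sm},\qquad
\e b_\e^\gamma\to\gamma mA .
\]
If $M\equiv1$, then $m=\delta+\sigma_R^2/2$ and $\gamma=2m/\sigma_R^2$. For $A>0$ this
gives \eqref{bm}, and the largest loss in Theorem \ref{main}(ii) is asymptotic to
$\e b_\e/\delta$. The constant $1/(\gamma m)$ in Theorem \ref{fixed} is
$2\sigma_R^2/(\sigma_R^2+2\delta)^2$.\hfill$\Box$

\medskip
\noindent{\bf Example 6.2.} Take the model of \cite{YY}, with $M\equiv1$, $X\ge0$ and
$\mu>0$, and let $\rho\ge0$. For any gain distribution with finite mean, $A$ can be found
from one ordinary differential equation. The transform method goes back to Paulsen
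\cite{Pa}. Let
\[
\psi(s)=-cs+\tfrac12\sigma_p^2s^2+\lambda(Ee^{-sX}-1),
\]
and let $w$ solve
\[
\tfrac12\sigma_R^2w''+\Big(\rho\sigma_p\sigma_R-\frac\delta s\Big)w'+\frac{\psi(s)}{s^2}\,w=0,
\qquad w(0)=0,\quad w'(s)\sim\gamma s^{\kappa}\ \ (s\downarrow0).
\]
This solution exists by successive approximation, because $\psi(s)=O(s)$ at $0$. At
infinity the coefficients tend to constants whose characteristic roots have real part
$-\rho\sigma_p/\sigma_R\le0$. So $w$ and $w'$ grow subexponentially, and
\[
g(x)=\int_0^\infty e^{-sx}s^{-2}w(s)\,ds
\]
is defined for $x>0$. Integration by parts gives $(\LL_0-\delta)g=0$, and
$g(x)\sim\Gamma(\kappa)x^{-\kappa}$ as $x\to\infty$.

There are no downward jumps, so $g(x)=g(z)E_xe^{-\delta\tau_z}$ for $0<z<x$. By Theorem
\ref{suff}, the same identity holds for $H_0$ in each problem. Hence
$H_0=Ag/\Gamma(\gamma)$ on $(0,\infty)$. The conditions \eqref{bc} now give
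\[
A_{\rm I}=\frac{\mu\,\Gamma(\gamma)}{\delta\,g(0+)},\qquad
A_{\rm II}=\frac{(\beta-1)\Gamma(\gamma)}{|g'(0+)|},\qquad
A_{\rm III}=\min\{A_{\rm I},A_{\rm II}\}.
\]
With \eqref{bm}, these formulae determine all three barriers to first order. The minimum
reflects the alternative of L\o kka and Zervos \cite{LZ} between never injecting and
always injecting.\hfill$\Box$

\end{document}
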